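# On the Gap Between Forests and Networks with Two Hidden Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

An ensemble of oblique decision trees is a network with two hidden layers whose second layer only computes conjunctions. We show that this restriction has a superpolynomial cost even for smooth targets and Gaussian data. The function $\cos(|x|^2/2)$ on $\mathbb R^d$ is approximated by a ReLU network with two hidden layers of polynomial size. The smallest forest that approximates it has $\exp(\Theta(\sqrt d))$ leaves, when trees may have any depth and leaf values as large as $e^{\sqrt d}$. More precisely, with bounded leaf values and $m$ leaves per tree, $\exp(\Omega(d/\log m))$ trees are needed, and this is tight over a wide range of $m$. The lower bound also covers maxout and mixture-of-experts layers, and it extends to the Euclidean ball and to the nearest neighbor decision made by one attention head. Our proof carries the rank argument of Amsel, Yehudai and Bruna over to polyhedra of full rank, by dilating them with a complex factor.

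## 1 Introduction

Tree ensembles are the main alternative to neural networks in supervised learning. In an *oblique* tree, each split tests an arbitrary linear inequality. Sums of such trees lie between two classes of networks. They contain the threshold networks with one hidden layer, which are the sums of trees of depth one. They are contained in the threshold networks with two hidden layers, with one neuron per split and one per leaf [Set90, BSW19]. The two outer classes are exponentially far apart [ES16, Dan17], so it is natural to ask where forests fall.

Cattaneo, Chandak and Klusowski [CCK24] showed that oblique trees can match the accuracy of networks with one hidden layer. To reach two hidden layers, they propose passing to nonlinear splits [CCK24, Section 5.1]. This leaves the following question.

> *Can every network with two hidden layers and polynomial size and weights be approximated, on data of polynomial scale, by an oblique forest of polynomial size?*

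The same question arises for a maxout layer or a mixture-of-experts (MoE) layer. Each first selects a polyhedral cell and then applies a simple function.

To our knowledge the question has been open, and the standard methods do not reach it. Counting pieces or hyperplanes [Tel16, Saf26] fails because polynomially many hyperplanes already cut the data into cells on which such a target is nearly constant. Harmonic analysis [ES16, Dan17] requires each unit to depend on few directions, whereas a leaf at depth $d$ can depend on all of them.

We start from the work of Amsel, Yehudai and Bruna [AYB24] on attention. They model a head by an *arbitrary* function of a rank-$r$ projection. A rotation-invariant target that oscillates in the other $d-r$ directions then has correlation $e^{-\Omega(d-r)}$ with each head, so adding heads cannot make up for low rank. A leaf at depth $r$ is a function of this kind. We show that a trade-off survives at full rank: for trees with $m$ leaves, the correlation is $e^{-\Omega(d/\log m)}$.

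This answers the question negatively, unless the forest uses leaf values of size $\exp(\Omega(d/\log d))$. We do not settle that remaining case. It cannot arise from averaging bounded trees or from population least-squares boosting.

### 1.1 Our Contributions

- In Section 4, we separate forests, maxout layers and MoE layers from networks with two hidden layers. The target is $\cos(|x|^2/2)$, the data are Gaussian, and the error is constant. We derive lower bounds for boosting and majority voting.
- In Section 5, we treat two targets that do not oscillate, the ball and the nearest neighbor decision. Squared error $1/\sqrt d$ requires $\exp(\Omega(\sqrt d))$ leaves for both.
- In Section 6, we show that the bounds of Section 4 are tight. In particular, $\exp(O(\sqrt d))$ leaves suffice for deep trees, although one hidden layer needs $\exp(\Omega(d))$ bounded neurons.

## 2 Related Work

**Depth separation.** Separations of two hidden layers from one appear in [ES16, Dan17], for ball indicators in [SS17], and under the Gaussian measure in [BGO26]. The results of [Dan17, BGO26] restrict the weights, as ours do. None of them covers deep trees. Safran [Saf26] recently separated all adjacent depths with unrestricted weights. His hyperplane counting appears to apply to forests too, but it needs data at exponential radius or, equivalently, an exponential Lipschitz constant. Our target is $O(\sqrt d)$-Lipschitz on all but an exponentially small part of the data.

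**Trees versus networks.** Telgarsky [Tel16] showed that boosted oblique trees need $\Omega(2^{k^3})$ nodes to approximate certain networks of depth $\Theta(k^3)$. At any fixed depth, his oscillation count gives only a polynomial gap. Kumar [Kum26] studies the opposite direction, the norm that a shallow network needs to represent a tree.

**Rank in attention.** We take three things from [AYB24, Section 5], which builds on [YS19]: units with arbitrary nonlinearities, a periodic test function of a quadratic form, and the idea of transferring hardness from that function to a threshold. Their bounds become empty at full rank.

**Gaussian geometry of polyhedra.** Nazarov bounded the Gaussian surface area of a polyhedron with $m$ facets by $O(\sqrt{\log m})$; see [KOS08]. De, Nadimpalli and Servedio [DNS24] showed that a *single* polyhedron needs $2^{\Theta(\sqrt d)}$ facets to approximate the ball to constant accuracy. These first-order estimates do not give the exponentially small correlations needed against signed sums. Fang, Koike, Liu and Zhao [FKLZ23] integrate by parts over faces up to order three, under conditions on the angles between facets. We control dilations to all orders, with no angle conditions.

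## 3 Setting and Notations

**Data distribution.** Inputs are drawn from the standard Gaussian measure $\gamma_d$, with density $\varphi_d$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the norm of $L^2(\gamma_d)$. Logarithms are natural.

**Routed units.** An *$m$-polyhedron* is an intersection of at most $m$ closed halfspaces. For $m\ge2$ and $0\le r<d$, an *$(m,r)$-unit* is a real function in $L^2(\gamma_d)$ that almost everywhere equals
$$
g(x)=\sum_{P\in\mathcal P}\mathbf 1_P(x)\,\phi_P(K_P^\top x).
$$
Here $\mathcal P$ is a family of at most $m$ $m$-polyhedra with disjoint interiors, $K_P\in\mathbb R^{d\times r}$, and the $\phi_P$ are arbitrary measurable functions.

| Model | Type |
|---|---|
| Oblique tree with $m$ leaves, of any depth | $(m,0)$ |
| The same, with affine functions at the leaves | $(m,1)$ |
| Any activation applied to a maximum of $m$ affine functions | $(m,1)$ |
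| Top-$k$ MoE with $n$ affine routing scores, each expert reading $w$ linear forms | $(n^k,\,k(w+1))$ |

In the last row, the gates may be any function of the $k$ selected scores. If the experts are wide networks with one hidden layer, the layer is a sum of $(n^k,k+1)$-units, one per neuron.

**Ensembles.** An *$(m,r)$-ensemble* is a sum $G=\sum_{h=1}^H g_h$ of $(m,r)$-units. Its *weight* is
$$
W=\sum_{h=1}^H\|g_h\|.
$$
A *forest* is a sum of oblique trees, and its *size* is the total number of leaves. If all leaf values lie in $[-B,B]$, then $W\le HB$.

## 4 Separation for an Oscillating Radial Function

Throughout this section, $f(x)=\cos(|x|^2/2)$. Since $\mathbb E e^{-i\theta|x|^2/2}=(1+i\theta)^{-d/2}$, we have
$$
\|f\|^2\ge\tfrac12\big(1-5^{-d/4}\big)\ge\tfrac25\qquad(d\ge4).
$$
The upper bound for networks is standard [ES16].

**Fact 1 (Efficient Approximation with Two Hidden Layers).** *For $R\ge1$ and $\epsilon\in(0,1)$, some ReLU network with two hidden layers, and with width and weights $\mathrm{poly}(d,R,1/\epsilon)$, takes values in $[-1,1]$ and is within $\epsilon$ of $f$ on $[-R,R]^d$. Hence size $\mathrm{poly}(d,1/\epsilon)$ suffices for squared error $\epsilon$ under $\gamma_d$.*

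The first layer interpolates each $\min(x_i^2,R^2)/2$ piecewise linearly to within $\epsilon/(2d)$. The second applies to their sum a piecewise linear interpolant of the cosine on $[0,dR^2/2]$, with error $\epsilon/2$.

Our main result is that routed units of moderate weight barely improve on the zero function.

**Theorem 2 (Lower Bound for Routed Ensembles).** *Let $d\ge4$, $m\ge2$ and $r\le d/200$. Every $(m,r)$-ensemble $G$ of weight $W$ satisfies*
$$
\|f-G\|^2\ \ge\ \|f\|^2-8W\exp\Big(-\frac{d}{3000\log m}\Big).
$$
*In particular, $\|f-G\|^2\le\frac14$ implies $W\ge\frac1{60}\exp\big(\frac{d}{3000\log m}\big)$.*

**Corollary 3 (Forests, Boosting and Voting).** *Let $d\ge4$.*

1. *If a forest of size $S\ge2$ with leaf values in $[-B,B]$ has squared error at most $\frac14$, then*
$$\log S\cdot\log(60SB)\ge d/3000.$$
*Thus $B\le e^{\sqrt d}$ forces $S\ge\exp(\Omega(\sqrt d))$, and $S=\mathrm{poly}(d)$ forces $B\ge\exp(\Omega(d/\log d))$.*
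2. *Suppose each round of boosting picks any oblique tree partition with at most $m$ leaves, and adds the conditional mean of the residual under $\gamma_d$, times a step size in $(0,1]$. Then squared error $\frac14$ requires at least $\frac1{3600}\exp\big(\frac d{1500\log m}\big)$ rounds.*
3. *Consider the majority vote of an odd number $H<\frac1{160}\exp\big(\frac d{3000\log m}\big)$ of $\pm1$-valued oblique trees with at most $m$ leaves each. The set of points where $|f|>\frac12$ and the vote differs from $\operatorname{sign}f$ has measure greater than $\frac1{20H}$.*

Parts 2 and 3 need no assumption on weights. In contrast to part 3, a polynomial-size network from Fact 1 with $R=d$ misclassifies only an exponentially small part of the same shells. The proofs are in Appendix A.

**Proof intuition.** Suppose first that $g$ depends on $r$ linear forms. Conditioning on them leaves $d-r$ free directions, so
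$$
\big|\mathbb E\,g(x)e^{-i|x|^2/2}\big|\le2^{-(d-r)/4}\,\mathbb E|g|. \tag{1}
$$
This is the mechanism of [AYB24], applied to a radial phase. It handles neurons, and leaves of depth well below $d$.

For a general polyhedron no direction is free. However, multiplying $x$ by the complex number $1/(1+i\eta)$ converts part of the oscillation into decay, which gains a factor $e^{-\Omega(\eta d)}$. To justify this step on a polyhedron $Q$, we dissect $(1+t)Q$ into prisms indexed by chains of faces. The resulting formula is analytic in $t$, so we may set $t=i\eta$.

There are at most $m^j$ chains of length $j$. Hence only chains whose last face lies within distance $O(\sqrt{(j+1)\log m})$ of the origin matter. On those chains, an imaginary dilation with $\eta\approx1/\log m$ is dominated term by term by a slightly larger real dilation. The real terms add up to a probability, and so are at most one.

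**Remark 4 (Bound on the weights).** The correlation bound is preserved under averaging. It therefore covers softmax routing, which is the average of argmax routing over Gumbel perturbations of the scores. For averaged units, some restriction on weights is necessary. Each function $e^{-k|x|^2/d}$ is an average of indicators of boxes, and a polynomial of degree $O(d)$ in $e^{-|x|^2/d}$ approximates $f$ to any fixed accuracy. We do not know whether the restriction is necessary for hard trees.

## 5 Separation for Balls and Nearest Neighbors

We now consider two threshold functions:
$$
f_{\rm ball}(x)=\mathbf 1\{|x|^2\le d\}\ \text{ on }\mathbb R^d,\qquad
f_{\rm nn}(x,y)=\mathbf 1\{\langle x,y\rangle\ge0\}\ \text{ on }\mathbb R^{2d}.
$$
The second records which of $\pm x$ is nearer to $y$. This is the choice made by one full-rank attention head. Both targets reach squared error $\epsilon$ with two hidden layers of size $\mathrm{poly}(d,1/\epsilon)$: compute the quadratic form as in Fact 1, then apply a ramp.

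**Theorem 5 (Lower Bound for Thresholds).** *There are universal constants $c,\epsilon_0>0$ with the following property. Let $d\ge8$, $r\le d/2$ and $0<\epsilon\le\epsilon_0$. If an $(m,r)$-ensemble of weight $W$ approximates $f_{\rm ball}$ or $f_{\rm nn}$ to squared error $\epsilon$, then*
$$
\sqrt m\,W\ \ge\ c\,\epsilon\,\exp\Big(c\min\Big\{\frac1{\epsilon^2},\ \frac{\sqrt d}{\epsilon\log m},\ \frac d{\log m}\Big\}\Big).
$$

At $\epsilon=1/\sqrt d$, a forest with leaf values at most $e^{\sqrt d}$ must therefore have size $\exp(\Omega(\sqrt d))$. With polynomially bounded leaf values, its size is superpolynomial whenever $\epsilon=o(1/\sqrt{\log d})$.

**Proof intuition.** The jump of a threshold produces a slowly decaying Fourier tail in the value of the quadratic form. An accurate ensemble must reproduce this tail up to frequency about $1/(\epsilon\sqrt d)$. Each unit contributes very little at that frequency. Appendix B gives the details.

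## 6 Matching Approximation Using Deep Trees

By (1), sums of neurons, or of trees of depth at most $d/2$, need weight $\exp(\Omega(d))$. Deep trees do much better. They attain the bound of Theorem 2 for every radial function with the regularity of our target.

**Theorem 6 (Upper Bound for Forests).** *For each $\epsilon\in(0,1)$ there are $C,d_0$ such that the following holds for $d\ge d_0$ and $q\in[2,d]$. Let $f:\mathbb R^d\to[-1,1]$ be measurable, radial, and $2\sqrt d$-Lipschitz on the ball of radius $2\sqrt d$. Then some forest with leaf values in $[-1,1]$ has squared error at most $\epsilon$, and consists of $H$ trees with at most $m$ leaves each, where*
$$
\log H\le C\Big(\frac dq+\log d\Big),\qquad \log m\le Cq\log\Big(2+\frac d{q^2}\Big).
$$

Apply this to $\cos(|x|^2/2)$, with a fixed $\epsilon\le\frac14$. Together with Section 4, it gives two tight statements.

- Taking $q=\sqrt d$, the optimal size is $\exp(\Theta(\sqrt d))$, for any bound $B\in[1,e^{\sqrt d}]$ on leaf values.
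- Let $2C\sqrt d\le\log m\le d/\log d$ and take $q=(\log m)/(2C)$. With leaf values in $[-1,1]$, the optimal number of trees with $m$ leaves satisfies
$$
\log H\cdot\log m=\Theta(d).
$$

Each tree in the construction compares a random polyhedral norm of $x$ with a threshold. The logarithm of this norm is $\log|x|$ plus noise of scale $1/q$ with a known law. We choose the leaf values to deconvolve the noise. Doing so up to frequency $O(d)$ multiplies the variance by $e^{O(d/q)}$, which sets the number of trees.

The random polyhedra are variants of those in [Naz03, DNS24, HHRT15], and their exact law comes from max-stability [dH84]. The proof is in Appendix C.

## 7 Conclusions and Limitations

On one smooth target under Gaussian data, with bounded units, one hidden layer needs size $\exp(\Omega(d))$, forests need $\exp(\Theta(\sqrt d))$, and two hidden layers need $\mathrm{poly}(d)$. Selecting a polyhedral cell is thus a real source of expressive power, but it cannot replace a second layer.

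Two restrictions remain. Theorems 2 and 5 do not exclude ensembles whose units are huge and nearly cancel. For majority voting, we prove an error of order $1/H$ rather than a constant. Our argument also uses the convexity of the cells, so it says nothing about stacked routed layers.

## A Proofs from Section 4

Section A.1 proves the dilation formula. Section A.2 uses it to bound the correlation of one polyhedron with a quadratic phase. Section A.3 passes to units, and Section A.4 completes the proofs.

### A.1 Dilating a Polyhedron

Integrals over a polyhedron use Lebesgue measure on its affine hull, or counting measure if it is a point. Let $Q\subset\mathbb R^n$ be a nonempty polyhedron. For each nonempty face $F$, let $\mu_F$ be the point of $F$ nearest to the origin.

A *chain* of length $j\ge0$ is a sequence $\sigma=(F_0,\dots,F_j)$ of nonempty faces, where $F_0=Q$ and $F_i$ is a facet of $F_{i-1}$. Put
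$$
\Delta_i=\operatorname{dist}(\mu_{F_{i-1}},\operatorname{aff}F_i),\qquad
w_\sigma=\frac{\Delta_1\cdots\Delta_j}{j!},\qquad
u_\sigma=\sum_{i=0}^ja_i\mu_{F_i},
$$
where $(a_0,\dots,a_j)$ is uniformly distributed on the probability simplex. Every face of an $m$-polyhedron has at most $m$ facets, so there are at most $m^j$ chains of length $j$.

The following dissection is in the spirit of Hadwiger's decomposition of a dilated simplex [Had57].

**Lemma 7.** *For $t\ge0$ and every function $\psi$ that is integrable on $(1+t)Q$,*
$$
\int_{(1+t)Q}\psi=\sum_\sigma t^jw_\sigma\,\mathbb E\int_{F_j}\psi(x+tu_\sigma)\,dx. \tag{2}
$$

*Proof.* We may assume $\psi\ge0$. The term of $\sigma$ equals
$$
\Delta_1\cdots\Delta_j\int_{\substack{s_1,\dots,s_j\ge0\\ s_1+\dots+s_j\le t}}\ \int_{F_j}\psi\Big(x+\sum_{i=0}^js_i\mu_{F_i}\Big)dx\,ds,\qquad s_0=t-\sum_{i\ge1}s_i.
$$
We use induction on $\dim Q$. The claim is clear for a point.

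Write $\mu=\mu_Q$. Within its linear span, $Q-\mu$ is defined by the inequalities $\langle n_F,v\rangle\le\Delta_F$, one for each facet $F$. Here $n_F$ is the unit outer normal and $\Delta_F=\operatorname{dist}(\mu,\operatorname{aff}F)$. The sets
$$
Q_s=(1+s)Q+(t-s)\mu=(1+t)\mu+(1+s)(Q-\mu),\qquad0\le s\le t,
$$
increase from $Q+t\mu$ to $(1+t)Q$.

For a point $(1+t)\mu+v$ of $Q_t\setminus Q_0$, define $s\in(0,t]$ by
$$1+s=\max_{F:\,\Delta_F>0}\langle n_F,v\rangle/\Delta_F.$$
Outside a null set the maximizer $F$ is unique, and the point lies in $(1+s)F+(t-s)\mu$. Conversely, these sets lie in $Q_t\setminus Q_0$ when $\Delta_F>0$ and $0<s\le t$. As $s$ grows, their affine hulls move with normal speed $\Delta_F$. Fubini's theorem gives
$$
\int_{(1+t)Q}\psi=\int_Q\psi(x+t\mu)\,dx+\sum_F\Delta_F\int_0^t\int_{(1+s)F}\psi\big(x+(t-s)\mu\big)\,dx\,ds.
$$
The first term corresponds to the chain of length zero. Applying the induction hypothesis to each $(1+s)F$, with $s_0=t-s$, produces the remaining chains. ∎

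### A.2 Correlation with One Polyhedron

Fix $m\ge2$ and $\theta>0$. Define
$$
\ell=\log m,\qquad\alpha=\frac1{144\ell},\qquad s=3\alpha,\qquad\eta=\min\Big\{\frac\theta2,\frac{\alpha}{\max(1,\theta)}\Big\},
$$
and
$$
\Lambda(\theta)=\eta\theta=\min\Big\{\frac{\theta^2}2,\ \frac{\min(\theta,1)}{144\log m}\Big\}.
$$
Note that $s<\frac1{30}$, that $\Lambda(\theta)\le\alpha$, and that $\Lambda$ is nondecreasing. For $Q\subset\mathbb R^n$, write
$$\chi_Q=\int_Qe^{-i\theta|x|^2/2}\,d\gamma_n(x).$$

**Lemma 8.** *There is $\lambda\ge1$, depending only on $\theta$ and $m$, such that $\lambda^2\le1+\frac1{12\ell}$ and every $m$-polyhedron $Q\subset\mathbb R^n$ satisfies*
$$
|\chi_Q|\le3e^{-\Lambda(\theta)n/5}\Big(\gamma_n(\lambda Q)+\frac1m\Big).
$$

*Proof.* We may assume that $Q$ has nonempty interior.

**Step 1: parameters.** Define $\beta>0$ and $\kappa\in\mathbb R$ by
$$\beta^2(1+i\kappa)(1+i\eta)^2=1+i\theta.$$
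Explicitly,
$$
\beta^2=\frac{1-\eta^2+2\theta\eta}{(1+\eta^2)^2},\qquad\kappa=\frac{\theta(1-\eta^2)-2\eta}{1-\eta^2+2\theta\eta}.
$$
Since $2\eta\le\theta$ and $\eta\le1$, we have $1\le\beta^2\le1+s$ and $|\kappa|\le\theta$. In particular, $\eta\le\alpha$ and $|\kappa|\eta\le\alpha$. Moreover,
$$
|\beta(1+i\eta)|^2=1+\frac{2\eta(\theta-\eta)}{1+\eta^2}\ge1+\frac{\eta\theta}2\ge e^{2\Lambda(\theta)/5}. \tag{3}
$$
Set $\lambda=\beta(1+s)$. Then $1\le\lambda^2\le(1+s)^3\le1+4s=1+\frac1{12\ell}$.

**Step 2: analytic continuation.** From now on, chains refer to the polyhedron $\beta Q$. For $z\in\mathbb C^n$, let $\psi(z)=\exp\big(-\frac{1+i\kappa}2\sum_kz_k^2\big)$. Lemma 7 says that for $t\ge0$,
$$
\beta^n(1+t)^n\int_Qe^{-\beta^2(1+i\kappa)(1+t)^2|x|^2/2}\,dx=\sum_\sigma t^jw_\sigma\,\mathbb E\int_{F_j}\psi(x+tu_\sigma)\,dx.
$$
The right side is entire in $t$, because the sum is finite and each $u_\sigma$ is bounded. The left side is holomorphic on the sector
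$$|\arctan\kappa+2\arg(1+t)|<\pi/2.$$
This sector contains $[0,\infty)$. It also contains $i\eta$, since $\arctan\kappa+2\arctan\eta=\arctan\theta$. The identity therefore holds at $t=i\eta$, where its left side is $\beta^n(1+i\eta)^n(2\pi)^{n/2}\chi_Q$.

Fix a chain $\sigma$ and a value $u$ of $u_\sigma$. Put $\rho=|\mu_{F_j}|$. The faces are nested, so $|\mu_{F_i}|\le\rho$ for all $i$, and hence $|u|\le\rho$. For $x\in F_j$, define
$$
R=\max\big\{\rho,\ |\langle x,u\rangle|/|u|\big\},
$$
with $R=\rho$ if $u=0$. Then $|u|^2\le R^2$ and $|\langle x,u\rangle|\le R^2$. Thus
$$
|\psi(x+i\eta u)|=\exp\Big(-\frac{|x|^2}2+\frac{\eta^2|u|^2}2+\kappa\eta\langle x,u\rangle\Big)\le e^{-|x|^2/2+2\alpha R^2}.
$$
By (3), we obtain $|\chi_Q|\le e^{-\Lambda(\theta)n/5}\,\Sigma$, where
$$
\Sigma=\sum_\sigma\eta^jw_\sigma\,\mathbb E\int_{F_j}e^{2\alpha R^2}\varphi_n(x)\,dx.
$$
We split each integral at $R^2=\tau_j$, where $\tau_j=16(j+1)\ell$.

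**Step 3: the part with $R^2\le\tau_j$.** We have
$$
\varphi_n(x)=\varphi_n(x+su)\,e^{s\langle x,u\rangle+s^2|u|^2/2}\le\varphi_n(x+su)\,e^{2sR^2}.
$$
Also $(2\alpha+2s)R^2\le3s\tau_j=j+1$, and $\eta^je^{j+1}\le e\,s^j$ because $\eta\le s/3$. So this part of $\Sigma$ is at most
$$
e\sum_\sigma s^jw_\sigma\,\mathbb E\int_{F_j}\varphi_n(x+su_\sigma)\,dx=e\,\gamma_n(\lambda Q).
$$
The equality is Lemma 7 with the real parameter $t=s$.

**Step 4: the part with $R^2>\tau_j$.** If $\mu$ is the point of a closed convex set $C$ nearest to the origin, then
$$
|x|^2\ge|\mu|^2+|x-\mu|^2\qquad(x\in C). \tag{4}
$$
Taking $C=F_{i-1}$ gives $\Delta_i\le|\mu_{F_i}-\mu_{F_{i-1}}|\le\rho$. Since $R\ge1$ on this part,
$$
\eta^jw_\sigma\le\frac{(\alpha\rho)^j}{j!}\le e^{\alpha\rho}\le e^{\alpha R^2}.
$$
As $3\alpha\le\frac18$, it follows that
$$\eta^jw_\sigma e^{2\alpha R^2}\le e^{R^2/8}\le e^{-\tau_j/8}e^{R^2/4}.$$

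Let $\nu$ be the measure $(2\pi)^{-(n-j)/2}e^{-|x|^2/2}dx$ on $F_j$. It dominates $\varphi_n(x)\,dx$. By (4), any closed convex subset of $F_j$ at distance at least $a$ from the origin has $\nu$-measure at most $e^{-a^2/2}$.

For $a\le\rho$, the set $\{R\ge a\}$ is $F_j$, which is such a subset. For $a>\rho$, it is a union of two such subsets. Hence $\nu(F_j)\le1$ and $\nu(R\ge a)\le2e^{-a^2/2}$, so
$$
\int e^{R^2/4}d\nu\le1+\int_0^\infty\tfrac14e^{v/4}\cdot2e^{-v/2}\,dv=3.
$$
Each chain of length $j$ therefore contributes at most $3e^{-\tau_j/8}=3m^{-2(j+1)}$. All chains together contribute at most $3\sum_{j\ge0}m^{-j-2}\le3/m$.

Steps 3 and 4 give $\Sigma\le3(\gamma_n(\lambda Q)+1/m)$. ∎

### A.3 Correlation with a Routed Unit

**Proposition 9.** *Every $(m,r)$-unit $g$ on $\mathbb R^d$ and every $\theta>0$ satisfy*
$$
\big|\mathbb E\,g(x)e^{-i\theta|x|^2/2}\big|\le4\|g\|\cdot\min\big\{\sqrt m,\ e^{r/(24\log m)}\big\}\cdot e^{-\Lambda(\theta)(d-r)/10}.
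$$

*Proof.* Let $n=d-r$. For each cell $P$, choose orthonormal coordinates $x=(y,x')\in\mathbb R^r\times\mathbb R^n$ in which $\phi_P(K_P^\top x)$ is a function $\tilde\phi_P(y)$ of $y$ alone. The slices $P_y=\{x':(y,x')\in P\}$ are $m$-polyhedra or empty.

Condition on $y$, and use $|\chi_{P_y}|\le\gamma_n(P_y)$ with Cauchy–Schwarz:
$$
\big|\mathbb E\,\mathbf 1_Pg\,e^{-i\theta|x|^2/2}\big|\le\mathbb E_y\big[|\tilde\phi_P(y)|\,|\chi_{P_y}|\big]\le\|\mathbf 1_Pg\|\,\big(\mathbb E_y|\chi_{P_y}|\big)^{1/2}.
$$
By Cauchy–Schwarz over the cells, the correlation of $g$ is at most $\|g\|\big(\sum_P\mathbb E_y|\chi_{P_y}|\big)^{1/2}$. Lemma 8 gives
$$
\sum_P\mathbb E_y|\chi_{P_y}|\le3e^{-\Lambda(\theta)n/5}\Big(1+\sum_P\mathbb E_y\gamma_n(\lambda P_y)\Big). \tag{5}
$$
The parenthesis is at most $m+1$, which proves the bound with $\sqrt m$.

For the other bound, $\mathbb E e^{|y|^2/4}=2^{r/2}$ implies $\Pr(|y|^2>2r+4\ell)\le1/m$. When $|y|^2\le2r+4\ell$,
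$$
\varphi_r(y)=\varphi_r(\lambda y)\,e^{(\lambda^2-1)|y|^2/2}\le e^{(r+2\ell)/(12\ell)}\,\lambda^r\varphi_r(\lambda y).
$$
Since $\gamma_n(\lambda P_y)=\int_{P_y}\lambda^n\varphi_n(\lambda x')\,dx'$, we get
$$
\mathbb E_y\gamma_n(\lambda P_y)\le e^{1/6+r/(12\ell)}\,\gamma_d(\lambda P)+\frac1m.
$$
The sets $\lambda P$ have disjoint interiors. So the parenthesis in (5) is at most $2+e^{1/6+r/(12\ell)}\le4e^{r/(12\ell)}$. Taking square roots finishes the proof. ∎

### A.4 Proofs of Theorem 2 and Corollary 3

Put $\delta=\exp(-d/(3000\ell))$. For $\theta\ge1$ we have $\Lambda(\theta)=1/(144\ell)$. For $r\le d/200$ we have $\frac r{24}-\frac{d-r}{1440}\le-\frac d{3000}$. Proposition 9 and complex conjugation then give
$$
\big|\mathbb E\,g(x)e^{-i\theta|x|^2/2}\big|\le4\delta\|g\|\qquad\text{for all }|\theta|\ge1. \tag{6}
$$

*Theorem 2.* Taking real parts at $\theta=1$ and summing over units gives $|\mathbb E fG|\le4\delta W$. Hence $\|f-G\|^2\ge\|f\|^2-8\delta W$. If the error is at most $\frac14$, then $8\delta W\ge\frac25-\frac14$, so $W\ge1/(60\delta)$. ∎

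*Corollary 3, part 1.* Apply Theorem 2 with $m=S$ and $W\le SB$. ∎

*Part 2.* Let $e_h$ be the residual after round $h$, with $e_0=f$. Then $g_h=a_h\Pi_he_{h-1}$, where $\Pi_h$ is an orthogonal projection and $a_h\in(0,1]$. Thus
$$
\|e_{h-1}\|^2-\|e_h\|^2=(2a_h-a_h^2)\|\Pi_he_{h-1}\|^2\ge\|g_h\|^2.
$$
Summing gives $\sum_h\|g_h\|^2\le1$, so $W\le\sqrt H$. Now apply Theorem 2. ∎

*Part 3.* We use the discriminator argument of [HMP+93]. Let
$$\psi_0(t)=\operatorname{sign}(\cos t)\,\big(|\cos t|-\tfrac12\big)_+,\qquad\psi(x)=\psi_0(|x|^2/2).$$
The function $\psi_0$ is $2\pi$-periodic and $1$-Lipschitz, with mean zero. Its Fourier coefficients therefore satisfy $c_0=0$ and $\sum_kk^2|c_k|^2\le1$, which gives $\sum_k|c_k|\le2$. By (6), the sum $G$ of the trees satisfies $\mathbb E\psi G\le8\delta H$.

On the other hand, $|\psi|\ge\frac23(f^2-\frac14)$ pointwise, so $\mathbb E|\psi|\ge\frac1{10}$. Let $p$ be the measure of the error set. Outside that set, $\psi G\ge|\psi|$. On it, $\psi G\ge|\psi|-(H+1)/2$. Hence $\frac1{10}-Hp\le8\delta H<\frac1{20}$, and so $p>\frac1{20H}$. ∎

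## B Proof of Theorem 5

Write the target as $f=\mathbf 1\{Y\le0\}$, where $Y=(|x|^2-d)/2$ or $Y=-\langle x,y\rangle$. For a random variable $U$, put $\widehat U(\theta)=\mathbb E\,Ue^{-i\theta Y}$. All constants below are positive and universal.

**The ensemble has little high-frequency content.** We claim that
$$
|\widehat G(\theta)|\le4\sqrt m\,W e^{-\Lambda(\theta)d/20}\qquad(\theta>0). \tag{7}
$$
For the ball, this is Proposition 9 summed over the units.

For $f_{\rm nn}$, let $a=(x-y)/\sqrt2$ and $b=(x+y)/\sqrt2$. These are independent standard Gaussian vectors, and $Y=(|a|^2-|b|^2)/2$. For almost every $b$, each $g_h(\cdot,b)$ is an $(m,r)$-unit in $a$. Apply Proposition 9 conditionally on $b$, and use $\mathbb E_b\|g_h(\cdot,b)\|\le\|g_h\|$.

**The target has a heavy tail.** In both cases, $|\mathbb Ee^{-i\theta Y}|\le(1+\theta^2)^{-d/4}$. By Fourier inversion and Plancherel's theorem, $Y$ has a $C^1$ density $p$ with
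$$
\sup p\le Cd^{-1/2},\qquad\|p'\|_{L^2(\mathbb R)}\le Cd^{-3/4}.
$$
Also $p(0)\ge c\,d^{-1/2}$. For the ball, this is Stirling's formula for the Gamma$(d/2)$ density at its mean. For $f_{\rm nn}$, it follows from $p(0)=\frac1{2\pi}\int(1+\theta^2)^{-d/2}d\theta$.

The function $\widehat f$ is the Fourier transform of $p\mathbf 1_{(-\infty,0]}$. Hence $i\theta\widehat f(\theta)+p(0)$ is the Fourier transform of $p'\mathbf 1_{(-\infty,0]}$. For $L>0$, let $\theta_0=L/\sqrt d$ and $I=[\theta_0,2\theta_0]$. Then
$$
\|\widehat f\|_{L^2(I)}\ge\frac{p(0)}{\sqrt{2\theta_0}}-\frac{\sqrt{2\pi}\,\|p'\|_{L^2(\mathbb R)}}{\theta_0}\ge d^{-1/4}\Big(\frac{c_1}{\sqrt L}-\frac{C_1}L\Big).
$$

**Comparison.** Let $\bar e(t)=\mathbb E[f-G\mid Y=t]$. By Plancherel's theorem and Jensen's inequality,
$$
\|\widehat f-\widehat G\|^2_{L^2(\mathbb R)}=2\pi\int\bar e^2p^2\le2\pi\epsilon\sup p\le C_2^2\,\epsilon\,d^{-1/2}.
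$$
Choose $L=c_1^2/(16C_2^2\epsilon)$, so that $C_2\sqrt\epsilon=c_1/(4\sqrt L)$. For $\epsilon_0$ small enough, we also have $C_1/L\le c_1/(4\sqrt L)$. It follows that
$$\|\widehat G\|_{L^2(I)}\ge\tfrac{c_1}2\,d^{-1/4}L^{-1/2}.$$
Since $I$ has length $L/\sqrt d$, some $\theta\in I$ satisfies $|\widehat G(\theta)|\ge c_1/(2L)=c_2\epsilon$. At this $\theta$,
$$
\Lambda(\theta)\,d\ge\Lambda(\theta_0)\,d=\min\Big\{\frac{L^2}2,\ \frac{L\sqrt d}{144\log m},\ \frac d{144\log m}\Big\}.
$$
Substituting into (7) proves the theorem. ∎

## C Proof of Theorem 6

We use three classical facts.

- *Jackson's theorem.* An $L$-Lipschitz $2\pi$-periodic real function is uniformly within $C_0L/N$ of a real trigonometric polynomial of degree $N$, where $C_0$ is universal.
- *Gaussian hypercontractivity.* A standard normal variable $\zeta$ satisfies $\|\zeta\|_{p'}\le\sqrt{(p'-1)/(p-1)}\,\|\zeta\|_p$ for $p'\ge p>1$.
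- For real $t$, $|\Gamma(1+it)|^2=\pi t/\sinh(\pi t)\ge e^{-\pi|t|}$.

Let $\delta=\sqrt\epsilon/4$. Implied constants depend only on $\epsilon$.

**Step 1: a trigonometric polynomial in the log-radius.** Write $f(x)=\Phi(v)$, where $v=\log(|x|/\sqrt d)$. On $[-\frac12,\frac12]$, the function $\Phi$ is $4d$-Lipschitz. Extend this restriction to a $4d$-Lipschitz $2\pi$-periodic function with values in $[-1,1]$.

Jackson's theorem gives $\Phi_0(v)=\sum_{|k|\le N}c_ke^{ikv}$ within $\delta$ of the extension, with $N=O(d)$. Both $|\Phi_0|$ and the $|c_k|$ are at most $2$. Since $\Pr(|v|>\frac12)\to0$ as $d\to\infty$, for $d\ge d_0$ we have
$$\|f-\Phi_0(v)\|\le2\delta.$$

**Step 2: an unbiased estimator.** Let $T_1<T_2<\cdots$ be the arrivals of a unit-rate Poisson process. Independently, let $a_1,a_2,\dots$ be independent standard Gaussian vectors. With $b_q=\mathbb E|\zeta|^q$, define for $x\ne0$
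$$
V(x)=\sup_{j\ge1}\ \log\frac{|\langle a_j,x\rangle|}{\sqrt d\,(b_qT_j)^{1/q}}.
$$
For fixed $x$, the variables $Z_j=|\langle a_j,x\rangle|^q/(b_q|x|^q)$ are independent and identically distributed with mean one. We have
$$
V(x)=v-\tfrac1q\log\xi,\qquad\xi=\min_jT_j/Z_j.
$$
The number of $j$ with $T_j\le tZ_j$ is Poisson with mean $t$. So $\xi$ is standard exponential, and $\mathbb Ee^{ikV(x)}=e^{ikv}\,\Gamma(1-ik/q)$. Define the real function
$$
\Psi(t)=\sum_{|k|\le N}\frac{c_k\,e^{ikt}}{\Gamma(1-ik/q)}.
$$
Then $\mathbb E\Psi(V(x))=\Phi_0(v)$. Moreover, $|\Psi|\le A$ and $|\Psi'|\le NA$, where $A=2(2N+1)e^{\pi N/(2q)}$.

**Step 3: truncation.** Set
$$
D=\log(32A^2/\delta^2),\qquad p=1+\lceil D/q\rceil,\qquad U=D(2p)^{q/2},\qquad M=\lceil U^2e^q\rceil.
$$
Let $V_M$ be defined like $V$, using only $j\le3M$. If $V_M(x)\ne V(x)$, then one of three events occurs.

1. $\xi>D$. This has probability $e^{-D}$.
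2. Some $j$ has $M<T_j\le DZ_j$. Hypercontractivity and $q\ge2$ give $\mathbb EZ_1^p\le(2p)^{qp/2}$. So the probability is at most
$$
\mathbb E(DZ_1-M)_+\le\frac{D^p\,\mathbb EZ_1^p}{M^{p-1}}\le\frac{U^p}{M^{p-1}}\le\Big(\frac{U^2}M\Big)^{p-1}\le e^{-D}.
$$
3. More than $3M$ arrivals fall in $[0,M]$. This has probability at most $e^{(e-4)M}\le e^{-D}$.

Now let $x$ be Gaussian as well. Markov's inequality for $|x|^2$ and $|x|^{-2}$ gives $\Pr(|v|>D)\le3e^{-D}$ when $d\ge4$. Also, $\Pr(|\log\xi|>D)\le2e^{-D}$.

Let $\bar V$ be $V_M$ clipped to $[-2D,2D]$. The five bounds give $\Pr(\bar V\ne V)\le8e^{-D}$. By Jensen's inequality,
$$
\big\|\mathbb E\Psi(\bar V)-\Phi_0(v)\big\|^2\le4A^2\cdot8e^{-D}=\delta^2,
$$
where the inner expectation is over the $a_j$ and $T_j$.

**Step 4: trees.** Draw $b$ independently and uniformly from $[-2D,2D]$, and put
$$
g(x)=\Psi(-2D)+4D\,\Psi'(b)\,\mathbf 1\{V_M(x)>b\}.
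$$
Then $\mathbb E_b\,g=\Psi(\bar V)$ and $|g|\le A'$, where $A'=A(1+4DN)$. The set $\{V_M\le b\}$ is an intersection of $6M$ halfspaces. Testing them in turn computes $g$ by an oblique tree with $m=6M+1$ leaves.

We finish with Maurey's sampling argument. Let $G$ be the average of $H=\lceil(A'/\delta)^2\rceil$ independent copies of $g$. Since $H\ge A'$, this is a forest with leaf values in $[-1,1]$. Its expected squared distance from $\mathbb Eg$ is at most $A'^2/H\le\delta^2$. Some realization therefore satisfies
$$
\|f-G\|\le2\delta+\delta+\delta=\sqrt\epsilon.
$$

**Step 5: size.** Both $D$ and $\log H$ are $O(d/q+\log d)$. Since $(\log d)/q\le\sqrt d/q\le1+d/q^2$, we have $p=O(1+d/q^2)$. Finally, $\log d\le\log(2+d/q^2)+2\log q$, so
$$
\log m=O\big(\log D+q\log(2p)\big)=O\Big(q\log\Big(2+\frac d{q^2}\Big)\Big).\qquad∎
$$
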